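# The Domain of Integration Changes the Minimax Rate in Additive Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimherr, Sriperumbudur and Taoufik obtained the prediction rate $n^{-2r/(2r+1)}$ for additive function-on-function regression, where $r$ is an eigenvalue exponent, and described it as minimax. They also let the response at time $t$ depend on the predictor over an arbitrary set $A_t$. We show that, over all errors of bounded pointwise variance, the minimax rate depends on these sets in a way that $r$ does not record.

Our rates are for a reflected Brownian predictor. For Sobolev surfaces $g(s,x)$ of order $\beta>1$, or $g(t,s,x)$ of order $\beta>2$, every domain has a rate between $n^{-(4\beta+2)/(4\beta+3)}$ and $n^{-(\beta+1)/(\beta+2)}$, and both ends are attained. For $g(s,x)$ and $A_t=[0,t]$ the rate is $(n\log^2n)^{-(\beta+1)/(\beta+2)}$. For a class of product kernels we give a necessary and sufficient condition for the eigenvalue rate to be minimax. The proofs use a formula for the minimax risk, up to constants, that holds for any known predictor law and any bounded continuous kernel whose functions have a uniformly square integrable derivative in $x$.

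## 1 Introduction

In regression on a functional predictor, the difficulty of prediction is usually summarized by the eigenvalues of one operator, built from a reproducing kernel and the law of the predictor. For scalar responses this is justified. If the eigenvalues decay like $j^{-2r}$, the minimax rate is $n^{-2r/(2r+1)}$. Cai and Yuan (2012) proved this for the linear model, and Wang and Ruppert (2015) for the continuously additive model.

Reimherr, Sriperumbudur and Taoufik (2017), henceforth RST, proved the same upper bound for the additive model with a functional response. They concluded that it is minimax because it agrees with the scalar rate. In their Section 3.1 they also modify the kernel so that the response at time $t$ uses the predictor only on a measurable set $A_t$, and they apply the choice $A_t=[0,t]$ to cumulative intraday returns. Linear models with this triangular domain go back to Malfait and Ramsay (2003); see Kneip, Liebl and Otto (2026) for recent theory.

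Several lower bounds are available for functional responses. Lian (2015) restricts the linear model to a single response direction. Sun et al. (2018) state the eigenvalue rate as minimax for the linear model, and Dette and Tang (2021) prove a lower bound of this form under white noise. Meunier et al. (2024) treat kernels that are multiples of the identity on the response space. Zhang, Wang and Lu (2025) obtain spectral rates under a condition controlling the divergence between shifts of the noise. Imaizumi and Kato (2018) found that smoothness in the response variable need not affect the rate for the slope. To our knowledge, no earlier work determines the minimax risk for a given kernel and domain when only the pointwise error variance is bounded, as in RST.

The goal of this paper is to find how far the rate of RST can be improved. For a reflected Brownian predictor and Sobolev surfaces $g(s,x)$ of order $\beta>1$, every domain has $2r=\beta+1$. The minimax rates nevertheless differ:

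| Domain | Minimax rate |
|---|---|
| $A_t=[0,1]$, a worst case | $n^{-2r/(2r+1)}$ |
| $A_t=[0,t]$ | $(n\log^2n)^{-2r/(2r+1)}$ |
| best possible domain | $n^{-(4\beta+2)/(4\beta+3)}$ |

We also characterize, within a class of trivariate product kernels, the cases in which the rate of RST is minimax.

Two earlier ideas are used. The first is the duality between linear estimators and least favourable priors (Pinsker, 1980). Juditsky and Nemirovski (2018) developed it for fixed designs with uncertain noise covariance, and Pathak, Wainwright and Xiao (2024) for random designs. We add the observation that the additive structure lets the randomness of the design be absorbed into the error. The second is the logarithmic growth of the factorization norm of a triangular matrix (Kwapień and Pełczyński, 1970), which is also familiar in discrepancy theory and differential privacy (Matoušek, Nikolov and Talwar, 2020; Edmonds, Nikolov and Ullman, 2020).

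Section 2 introduces the model, Section 3 gives the general formula, and Section 4 presents the rates. Proofs are in the appendix.

## 2 Model and Background

A *domain* is a known Borel set $A\subset[0,1]^2$ of positive measure, with sections $A_t=\{s:(t,s)\in A\}$. We observe $n$ iid pairs satisfying
$$
Y_i(t)=\int_{A_t}g(t,s,X_i(s))\,ds+\varepsilon_i(t),\qquad 0\le t\le1. \tag{1}
$$

**Assumption 1.**

(i) $X_i$ and $\varepsilon_i$ are independent random elements of $L^2[0,1]$. The values of $X_i$ lie in $\mathcal X$, which is $[0,1]$ or $\mathbb R$.

(ii) $E\varepsilon_i(t)=0$ and $E\varepsilon_i(t)^2\le M$ for all $t$, where $M>0$ is fixed.

(iii) $g$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS) $\mathbb K$ with a bounded continuous kernel on $[0,1]^2\times\mathcal X$.

(iv) There is a $\kappa$ such that $\int_0^1\int_{\mathcal X}\{f^2+(\partial_xf)^2\}(t,s,x)\,dx\,ds\le\kappa\|f\|_{\mathbb K}^2$ for all $t$ and all $f\in\mathbb K$.

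The variance bound in (ii) is the one used by RST. Part (iv) holds for their Gaussian and exponential kernels, since both are products whose factor in $x$ has an RKHS embedded in $H^1(\mathbb R)$. We do not assume their fourth moment condition, but we return to it in Corollary 1.

Let $\mathcal H$ be the space of $L^2[0,1]$-valued functions $W$ of the path $X$, with $\|W\|^2=E\|W(X)\|_{L^2}^2$. The integral in (1) defines a Hilbert–Schmidt operator $\Phi:\mathbb K\to\mathcal H$. The eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $C=\Phi^*\Phi$ are those used by RST, and $\|\Phi\hat g-\Phi g\|^2$ is the excess risk bounded in their proof. We study
$$
\mathfrak M_n=\inf_{\hat f}\ \sup_{g,\,\varepsilon}\ E\|\hat f-\Phi g\|^2 .
$$
The supremum is over all $g$ and all error laws allowed by Assumption 1. The infimum is over all $\mathcal H$-valued estimators, which may use the law of $X$. The symbols $\lesssim$ and $\asymp$ refer to large $n$, with constants that may depend on the kernel, the domain and $M$.

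## 3 The Minimax Risk

Let $\mathcal S$ be the set of operators $\Sigma=\sum_iy_i\otimes y_i$ on $L^2[0,1]$ with $\sum_iy_i(t)^2\le1$ a.e. These are the error covariances allowed when $M=1$, and each belongs to an allowed Gaussian error. Equivalently, $\Sigma\succeq0$ and $\operatorname{tr}(1_F\Sigma1_F)\le|F|$ for every Borel set $F$. By lower semicontinuity of the trace, the convex set $\mathcal S$ is compact in the weak operator topology. We let $\Sigma$ act on $\mathcal H$ through the variable $t$.

For a finite family $(g_j)$ in $\mathbb K$, write $g_c=\sum_jc_jg_j$. Its *mass* is $\sum_j\|g_j\|_{\mathbb K}^2$ and its *energy* is $\sum_j\|\Phi g_j\|^2$. Call the family *$\tau$-masked* if, for some $\Sigma\in\mathcal S$,
$$
\langle\Phi g_c,W\rangle^2\le\tau|c|^2\langle W,\Sigma W\rangle\qquad\text{for all }c\text{ and all }W\in\mathcal H. \tag{2}
$$
This is the same as $\sum_j\langle\Phi g_j,W\rangle^2\le\tau\langle W,\Sigma W\rangle$ for all $W$. By the factorization lemma of Douglas (1966), it is also equivalent to
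$$
\Phi g_c=\Sigma^{1/2}z_c,\qquad\text{with } c\mapsto z_c\in\mathcal H\text{ linear and }\|z_c\|^2\le\tau|c|^2. \tag{3}
$$
Let $\Delta(\tau)$ be the supremum of the energy over $\tau$-masked families of mass at most one.

**Theorem 1.** *Under Assumption 1, for every domain, every law of $X$ and every $n$,*
$$
\frac{1}{1+\pi^2}\,\Delta(M/n)\le\mathfrak M_n\le\Big(1+\frac{2\kappa}{M}\Big)\Delta(M/n).
$$

Cauchy–Schwarz gives $\|\Sigma^{1/2}z\|_{L^\infty}\le\|z\|_{L^2}$, so a masked family satisfies
$$
\|\Phi g_c\|^2\le E\|\Phi g_c(X)\|_{L^\infty}^2\le\tau|c|^2. \tag{4}
$$
Lemma 1 in the appendix then yields $\Delta(\tau)\le\inf_J(J\tau+\rho_{J+1})$, which is the rate of RST. This bound treats the error as if it were white noise. An actual error has total variance at most $M$, which it must divide among all the response directions used by the family. The improvements below come from this constraint.

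## 4 Asymptotic Theory

**Assumption 2.** The errors range over the class in Assumption 1, and $X$ is a stationary Brownian motion in $[0,1]$, reflected at both ends.

Let $\phi_0=1$ and $\phi_j(x)=\sqrt2\cos(\pi jx)$. Define the Sobolev space $\mathbb K_3$ by
$$
g=\sum_{p,q,\xi\ge0}g_{pq\xi}\,\phi_p(t)\phi_q(s)\phi_\xi(x),\qquad \|g\|^2_{\mathbb K_3}=\sum(1+p+q+\xi)^{2\beta}g_{pq\xi}^2 .
$$
Let $\mathbb K_2$ be its subspace of functions that do not depend on $t$. For $\beta>d-1$, the space $\mathbb K_d$ satisfies Assumption 1. When $d=3$, part (iv) follows from Cauchy–Schwarz in $p$.

**Theorem 2.** *Let Assumption 2 hold and $\mathbb K=\mathbb K_d$, with $d\in\{2,3\}$ and $\beta>d-1$.*

*(a) For every domain, $\rho_j\asymp j^{-2r}$ with $r=(\beta+1)/d$, and*
$$
n^{-\frac{4\beta+2}{4\beta+3}}\lesssim\mathfrak M_n\lesssim n^{-\frac{\beta+1}{\beta+2}} .
$$

*(b) The upper bound is the exact order if $A=[0,1]^2$, or if $d=3$ and $A$ has an interior point.*

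*(c) Every domain can be altered, on a set of times $t$ of arbitrarily small measure, so that the lower bound is the exact order. For $d=2$, the property $A_t\subset[0,t]$ can be preserved.*

For $d=2$ the upper bound is the rate of RST. For $d=3$ their rate is $n^{-(2\beta+2)/(2\beta+5)}$, which is therefore not minimax for any domain. The domains in (c) do not depend on $n$, but they are very irregular. The next result shows that the triangle already gives an improvement.

**Theorem 3.** *Let Assumption 2 hold, $\mathbb K=\mathbb K_2$ with $\beta>1$, and $A_t=[0,t]$. Then*
$$
\mathfrak M_n\asymp(n\log^2n)^{-\frac{\beta+1}{\beta+2}} .
$$

The idea is as follows. If $g$ oscillates quickly in $x$, then $\int_0^tg(s,X(s))ds$ resembles a Brownian motion, with variance proportional to $j^{-2}$ at frequency $j$ over a polynomially long range. The error that masks it best has variance proportional to $1/j$ on that range. The harmonic sum then appears twice, once in the error variance and once in the Fisher information. By Theorem 2(b), the gain disappears in $\mathbb K_3$.

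The estimator of RST, tuned as they prescribe, attains none of these improvements. Let $C_n$ be the empirical version of $C$, let $\lambda\asymp n^{-2r/(2r+1)}$, and let $g$ be a unit eigenvector with eigenvalue $\rho\asymp\lambda$. Jensen's inequality gives
$$
E\langle g-\hat g,g\rangle=\lambda E\langle(C_n+\lambda I)^{-1}g,g\rangle\ge\lambda/(\rho+\lambda).
$$
The risk is thus at least $\rho\lambda^2/(\rho+\lambda)^2\asymp\lambda$.

We finally ask exactly when their rate is minimax. Call a function on $[0,1]^2$ *factorable* if it equals a.e.
$$
\sum_iy_i(t)z_i(s),\qquad\text{where}\quad\sum_iy_i(t)^2\le1\ \text{a.e.}\quad\text{and}\quad\sum_i\|z_i\|_{L^2}^2<\infty. \tag{5}
$$
Such a function is the kernel of a trace class operator.

**Theorem 4.** *Let Assumption 2 hold and let the kernel be*
$$
k_0(t,s;t',s')\sum_{\xi\ge0}(1+\xi)^{-2\beta}\phi_\xi(x)\phi_\xi(x'),\qquad\beta\ge1,
$$
*where $k_0$ is continuous with RKHS $\mathbb K_0$. Put $r=\beta+1$. Suppose the eigenvalues $\mu_j$ of $k_0$ on $L^2(A)$ satisfy $0<\sum_j\mu_j^{1/(2r)}<\infty$. Then $\rho_j\asymp j^{-2r}$.*

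*If $1_A\theta$ is nonzero in $L^2$ and factorable for some $\theta\in\mathbb K_0$, then $\mathfrak M_n\asymp n^{-2r/(2r+1)}$. Otherwise $\mathfrak M_n=o(n^{-2r/(2r+1)})$.*

**Corollary 1.** *Consider the setting of Theorem 4.*

*(a) Let $A=\{(t,s):t-s\in\Lambda\}$, where $\Lambda\subset[0,1]$ is a closed set of lags with positive measure. Suppose $\mathbb K_0$ contains $C_c^\infty((0,1)^2)$. The rate $n^{-2r/(2r+1)}$ is minimax if and only if $\Lambda$ has an interior point.*

*(b) Let $k_0\equiv1$ and $A=\{(t,s):t\ge1/2,\ s\le t\}$. All assumptions of RST hold, including the fourth moment condition, and their rate is not minimax.*

Part (a) applies, for example, when $\mathbb K_0$ is a Sobolev space of order greater than $2r$.

## 5 Conclusions and Future Work

With a functional response, eigenvalue decay bounds the minimax risk from above but does not determine it. For a reflected Brownian predictor and Sobolev kernels, we have found the best and worst rates over all domains, and the exact rate on the triangle.

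Several questions remain. Our upper bounds use the law of $X$, and we have not studied adaptation to it. The Gaussian errors in the lower bound of Theorem 3 depend on $n$, so that theorem does not give the rate for one fixed error law. We have also not determined which exponents between the two extremes of Theorem 2 occur.

## Appendix A. Proofs

The auxiliary lemmas are collected in Section A.7.

### A.1 Proof of Theorem 1: Lower Bound

Take an $(M/n)$-masked family of mass at most one. Mixing its members by an orthogonal matrix preserves masking, mass and energy, so we may assume that the $g_j$ are orthogonal in $\mathbb K$.

Give the $c_j$ independent priors with density $\cos^2(\pi c_j/2)$ on $[-1,1]$. Then $\|g_c\|_{\mathbb K}\le1$, and the prior has Fisher information $\pi^2I$. Let the errors be Gaussian with covariance $M\Sigma$. By (3) and the Cameron–Martin formula, applied given the $X_i$, the Fisher information $\mathcal I$ of the sample satisfies $u^\top\mathcal Iu\le n\|z_u\|^2/M\le|u|^2$.

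The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $u^\top c$ from below by
$$
\frac{|u|^4}{u^\top(\mathcal I+\pi^2I)u}\ge\frac{|u|^2}{1+\pi^2}.
$$
Apply this with $u=(\langle\Phi g_j,e_l\rangle)_j$, where $(e_l)$ is an orthonormal basis of $\mathcal H$, and sum over $l$. The Bayes risk is at least the energy divided by $1+\pi^2$.

### A.2 Proof of Theorem 1: Upper Bound

*Step 1: the signal is dominated by an allowed covariance.* For $\|g\|_{\mathbb K}\le1$, put $y_{s,x}(t)=1_A(t,s)g(t,s,x)$ and
$$
\Sigma_g=2\int_0^1\!\!\int_{\mathcal X}\big(y_{s,x}\otimes y_{s,x}+\partial_xy_{s,x}\otimes\partial_xy_{s,x}\big)\,dx\,ds .
$$
Assumption 1(iv) gives $\Sigma_g\in2\kappa\mathcal S$. Since $\sup_x\psi^2\le2\int_{\mathcal X}(\psi^2+\psi'^2)$, for every $w\in L^2[0,1]$ and every path $X$ we have
$$
\langle w,\Phi g(X)\rangle_{L^2}^2\le\int_0^1\sup_x\langle w,y_{s,x}\rangle_{L^2}^2\,ds\le\langle w,\Sigma_gw\rangle_{L^2}. \tag{6}
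$$

*Step 2: linear estimators.* For a Hilbert–Schmidt operator $L$ on $\mathcal H$, put $W_l=L^*e_l$ and
$$
\hat f_L=\sum_le_l\,\frac1n\sum_{i=1}^n\langle W_l(X_i),Y_i\rangle_{L^2}.
$$
Its mean is $L\Phi g$. Let $\Sigma_\varepsilon$ be the error covariance. By independence and (6), the $l$th coefficient has variance at most $n^{-1}\langle W_l,(\Sigma_\varepsilon+\Sigma_g)W_l\rangle$.

Set $\tau=(M+2\kappa)/n$. The worst risk of $\hat f_L$ is then at most the maximum of
$$
\Psi(L;\Omega,\Sigma)=\operatorname{tr}\{(I-L)\Phi\Omega\Phi^*(I-L)^*\}+\tau\operatorname{tr}(L\Sigma L^*)
$$
over $\Sigma\in\mathcal S$ and $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$.

*Step 3: duality.* The pairs $(\Omega,\Sigma)$ form a convex set that is compact in the weak operator topology. On it $\Psi$ is affine and continuous, because $\Omega$ and $\Sigma$ are paired with the trace class operators $\Phi^*(I-L)^*(I-L)\Phi$ and $\sum_lE\,W_l(X)\otimes W_l(X)$. Also, $\Psi$ is convex in $L$. The minimax theorem of Fan (1953) therefore gives $\inf_L\max\Psi=\max\inf_L\Psi$.

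Fix $(\Omega,\Sigma)$ and $\eta>0$. Put $G=\Phi\Omega^{1/2}$, $Q=GG^*$, $N=\tau\Sigma+\eta I$ and $L=Q(Q+N)^{-1}$. Then $\Psi$ is at most the trace of
$$
(I-L)Q(I-L)^*+LNL^*=N-N(Q+N)^{-1}N=GB_\eta G^*,
$$
where $B_\eta=(I+G^*N^{-1}G)^{-1}$. As $\eta\downarrow0$, $B_\eta$ decreases strongly to an operator $B$ with $0\preceq B\preceq I$ and $GBG^*\preceq\tau\Sigma$.

Write $\Omega^{1/2}B\Omega^{1/2}=\sum_jg_j\otimes g_j$. Every finite subfamily of $(g_j)$ is $\tau$-masked and has mass at most one. Hence $\inf_L\Psi\le\operatorname{tr}(GBG^*)\le\Delta(\tau)$. Finally, rescaling a family shows that $\Delta(b\tau)\le b\Delta(\tau)$ for $b\ge1$. ∎

### A.3 Frequency Blocks

From now on Assumption 2 holds and $\tau=M/n$. By Theorem 1 it suffices to find the order of $\Delta(\tau)$.

Put $Z_\xi(s)=\phi_\xi(X(s))$ and $a_\xi=\pi^2\xi^2/2$. Each $X(s)$ is uniform, and the $\phi_\xi$ are the eigenfunctions of the generator, so
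$$
EZ_\xi(s)Z_{\xi'}(s')=1_{\xi=\xi'}\,e^{-a_\xi|s-s'|}.
$$
Let $K_a$ be the operator on $L^2[0,1]$ with kernel $e^{-a|s-s'|}$. For $a>0$, and $f$ extended by zero to $\mathbb R$,
$$
\frac a2\langle f,K_af\rangle=\|f\|^2-\frac a4\int_{\mathbb R}\|f(\cdot+u)-f\|^2e^{-a|u|}\,du. \tag{7}
$$
Thus $\frac a2K_a\preceq I$, and $\frac a2K_a\to I$ strongly as $a\to\infty$. In particular, for all $\xi\ge0$,
$$
E\langle f,Z_\xi\rangle^2\le2(1+\xi)^{-2}\|f\|^2. \tag{8}
$$

Write the members of a masked family as $g_j=\sum_\xi\theta_{j\xi}(t,s)\phi_\xi(x)$. For each $\xi$, consider the closed span in $\mathcal H$ of the elements $Z_\xi(s)y$, with $s\in[0,1]$ and $y\in L^2[0,1]$. These subspaces are mutually orthogonal, and their projections commute with $\Sigma$. So each *block* $(\theta_{j\xi}\phi_\xi)_j$ is masked by the same $\Sigma$. The masses $\mathsf m_\xi$ and energies $\mathsf e_\xi$ of the blocks add up to those of the family.

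### A.4 Proof of Theorem 2

*Eigenvalues.* For a large integer $R$ and $\xi<R$, put
$$
b_\xi=\big\lceil R\,\{R/(1+\xi)\}^{1/\beta}\big\rceil .
$$
Consider the coefficients with $\xi<R$ whose other $d-1$ indices are below $b_\xi$. There are $\sum_{\xi<R}b_\xi^{d-1}\lesssim R^d$ of them, because $\beta>d-1$. If they vanish, (8) gives $\|\Phi g\|^2\le2R^{-2\beta-2}\|g\|_{\mathbb K}^2$. Hence $\rho_j\lesssim j^{-(2\beta+2)/d}$.

Now take the $R^d$ basis functions with $R\le\xi<2R$ and the other indices below $R$. The Gram matrix of their images under $\Phi$ has norm at most $2R^{-2}$. By Lemma 2 its diagonal entries are $\gtrsim R^{-2}$, so a fixed fraction of its eigenvalues are $\gtrsim R^{-2}$. These basis functions are orthogonal in $\mathbb K$ with squared norms $\lesssim R^{2\beta}$. This gives the matching lower bound on $\rho_j$.

*Upper bound in (a).* Take a masked family of mass at most one. For $f\in\mathbb K_2$ put $\mathcal Q_t(f)=E\{\int_{A_t}f(s,X(s))ds\}^2$. The count above, with $d=2$, shows that $\mathcal Q_t\le2R^{-2\beta-2}\|\cdot\|^2_{\mathbb K_2}$ on a subspace of codimension $O(R^2)$.

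By (4), applied to rational $c$, for a.e. $t$ we have $\mathcal Q_t(g_c(t,\cdot,\cdot))\le\tau|c|^2$ for all $c$. Apply Lemma 1 at each such $t$ and integrate, using $\int\|g(t,\cdot,\cdot)\|^2_{\mathbb K_2}dt\le\|g\|_{\mathbb K}^2$. The energy is $\lesssim R^{-2\beta-2}+R^2\tau$. Choose $R\asymp\tau^{-1/(2\beta+4)}$.

*Lower bound in (a).* Let $T_A$ be the operator with kernel $1_A$. Then $\Sigma=T_AT_A^*$ has diagonal $|A_t|\le1$, so $\Sigma\in\mathcal S$. The elements $\phi_qZ_\xi$ are orthonormal in $\mathcal H$, and $\Phi(\phi_q\phi_\xi)=T_A(\phi_qZ_\xi)$. By Bessel's inequality, $\Sigma$ masks the family
$$
\sqrt\tau\,\phi_q(s)\phi_\xi(x),\qquad R\le\xi<2R,\quad q\le\delta R^2,
$$
where $\delta$ comes from Lemma 2. Its mass is $\lesssim\tau R^{4\beta+3}$ and its energy is $\gtrsim\tau R$. Take $R$ to be a small multiple of $\tau^{-1/(4\beta+3)}$.

*Part (b).* Let $A$ contain an open rectangle $I_1\times I_2$. Choose $h\in C_c^\infty(I_1)$ with $\|h\|_\infty=1$, or $h\equiv1$ for the full square. Fix $\psi\in C_c^\infty(0,1)$ of unit $L^2$ norm and put $\psi_q(s)=\sqrt R\,\psi(Rs-q)$. Consider the family
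$$
(\tau R^2/2)^{1/2}\,h(t)\psi_q(s)\phi_\xi(x),\qquad R\le\xi<2R,
$$
where $q$ runs over the integers for which $\psi_q$ is supported in $I_2$. It has $\asymp R^2$ members. By (8) and Cauchy–Schwarz, it is masked by $h\otimes h$.

Since $\|\psi_q^{(l)}\|\lesssim R^l$ for each integer $l$, interpolation bounds the mass by a multiple of $\tau R^{2\beta+4}$. Since $\|\psi_q(\cdot+u)-\psi_q\|\lesssim R|u|$, (7) shows that the energy is $\gtrsim\tau R^2$. Take $R$ to be a small multiple of $\tau^{-1/(2\beta+4)}$.

*Part (c).* Enumerate the pairs $(I_l,S_l)$ in which $I_l\subset[0,1]$ is an open interval with rational ends and $S_l\subset[0,1]$ is a finite union of dyadic intervals. Choose inductively disjoint, compact, nowhere dense sets $F_l\subset I_l$ of positive measure, with total measure as small as desired. Redefine $A_t=S_l$ for $t\in F_l$.

For each $S$, the integral $\int_Sg(t,s,X(s))ds$ is continuous in $t$. Dyadic unions approximate every Borel set in measure. Therefore, for every $t$,
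$$
\int_0^1|g(t,s,X(s))|\,ds\le2\|\Phi g(X)\|_{L^\infty}. \tag{9}
$$
For $d=2$, it is enough for (9) to use only sets with $\sup S_l<1$ and to take $F_l\subset(\sup S_l,1)$. This preserves $A_t\subset[0,t]$.

For a masked family, taking expectations in (9) and using (4) gives $\|g_c(t,\cdot,\cdot)\|_{L^1}\le2\sqrt\tau|c|$. So for every bounded $\psi$ and all $t,\xi$,
$$
\sum_j\langle\theta_{j\xi}(t,\cdot),\psi\rangle^2\le8\tau\|\psi\|_\infty^2. \tag{10}
$$
Taking $\psi$ to be a realization of $1_{A_t}Z_\xi$ gives $\mathsf e_\xi\le16\tau$, which we use for $\xi<R$. For $\xi\ge R$, use (8), and apply (10) to $\phi_q$ for $q<R^2$. This gives
$$
\mathsf e_\xi\le2\xi^{-2}\big(16R^2\tau+R^{-4\beta}\mathsf m_\xi\big).
$$
If the mass is at most one, the total energy is $\lesssim R\tau+R^{-4\beta-2}$. Choose $R\asymp\tau^{-1/(4\beta+3)}$. ∎

### A.5 Proof of Theorem 3

Let $Tf(t)=\int_0^tf$ and $\nu_l=(l-\frac12)\pi$ for $l\ge1$. The orthonormal bases $v_l=\sqrt2\cos(\nu_l\,\cdot)$ and $u_l=\sqrt2\sin(\nu_l\,\cdot)$ satisfy $Tv_l=u_l/\nu_l$. In both parts of the proof,
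$$
R\asymp\{\tau^{-1}\log^2(1/\tau)\}^{1/(2\beta+4)},\qquad\text{so that}\qquad \frac{\tau R^2}{\log^2R}\asymp R^{-2\beta-2}.
$$
We must show that $\Delta(\tau)\asymp R^{-2\beta-2}$.

*Lower bound.* Let $\Sigma=\sum_l\sigma_lu_l\otimes u_l$, where
$$
\sigma_l=\frac{c_0}{\nu_l\log R}\quad(l\le R^2),\qquad \sigma_l=\frac{c_0R^2}{\nu_l^2}\quad(l>R^2).
$$
For a small absolute constant $c_0$ we have $2\sum\sigma_l\le1$, so $\Sigma\in\mathcal S$.

Suppose $f(s,x)$ involves only frequencies $\xi\ge R$, and put $F(s)=f(s,X(s))$. By (8), $E\langle F,v_l\rangle^2\le4R^{-2}\|f\|_{L^2}^2$. Also $\sum_lE\langle F,v_l\rangle^2=\|f\|_{L^2}^2$. Hence
$$
\|\Sigma^{-1/2}\Phi f\|^2=\sum_l\frac{E\langle F,v_l\rangle^2}{\sigma_l\nu_l^2}
\le\frac{\|f\|^2_{L^2}}{c_0R^2}\Big(1+4\log R\sum_{l\le R^2}\frac1{\nu_l}\Big)\lesssim\frac{\log^2R}{R^2}\|f\|_{L^2}^2 .
$$
By (3), the family $\sqrt\omega\,\phi_q(s)\phi_\xi(x)$, $q<R\le\xi<2R$, is $\tau$-masked for some $\omega\asymp\tau R^2/\log^2R$. Its mass is $\lesssim\omega R^{2\beta+2}$, and is at most one if the constant in $R$ is small. By Lemma 2 its energy is $\gtrsim\omega$.

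*Upper bound.* Take a masked family of mass at most one, and let $b_\xi$ be as in Section A.4. We treat three ranges of $\xi$.

1. For $\xi\ge R$, (8) gives $\mathsf e_\xi\le2R^{-2\beta-2}\mathsf m_\xi$.

2. For $\xi<R^{4/5}$, Lemma 1 with (4) and (8) gives $\mathsf e_\xi\le b_\xi\tau+2R^{-2\beta-2}\mathsf m_\xi$. The sum of these $b_\xi$ is $\lesssim R^{2-(1-1/\beta)/5}=o(R^2/\log^2R)$.

3. For $R^{4/5}\le\xi<R$, write $a=a_\xi$ and $b=b_\xi$. Then $b\le2R^{6/5}\le a^{3/4}$, and we argue as follows.

Let $U$ be the unitary operator with $Uv_l=u_l$. Then $U^*T=|T|=\sum_l\nu_l^{-1}v_l\otimes v_l$. We apply (2) with $W_q=U(\phi_qZ_\xi)$. Let $H_a$ be the operator with kernel $|T|(s,s')e^{-a|s-s'|}$. Then
$$
\langle\Phi(\theta\phi_\xi),W_q\rangle=E\langle|T|(\theta Z_\xi),\phi_qZ_\xi\rangle=\langle H_a\theta,\phi_q\rangle .
$$
For any $\Sigma=\sum_iy_i\otimes y_i\in\mathcal S$, we have $\sum_i\|y_i\|^2\le1$, so (7) gives
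$$
\langle W_q,\Sigma W_q\rangle=\sum_iE\langle Z_\xi,\phi_qU^*y_i\rangle^2\le4/a .
$$
Let $P$ be the projection onto the span of $\phi_0,\dots,\phi_{b-1}$. Summing over $q<b$ yields
$$
\sum_j\|PH_a\theta_{j\xi}\|^2\le4b\tau/a .
$$
Since $PH_aP\theta=PH_a\theta-PH_a(\theta-P\theta)$, Lemma 3 implies
$$
\|\theta\|\lesssim\frac a{\log a}\|PH_a\theta\|+\|\theta-P\theta\|.
$$
Consequently, in the third range,
$$
\mathsf e_\xi\le\frac2a\sum_j\|\theta_{j\xi}\|^2\lesssim\frac{b\tau}{\log^2a}+\frac{\mathsf m_\xi}{ab^{2\beta}}\lesssim\frac{b_\xi\tau}{\log^2R}+R^{-2\beta-2}\mathsf m_\xi .
$$
As $\sum_{\xi<R}b_\xi\lesssim R^2$, the three ranges together have energy $\lesssim\tau R^2/\log^2R+R^{-2\beta-2}$. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

Here $\|g\|_{\mathbb K}^2=\sum_\xi(1+\xi)^{2\beta}\|\theta_\xi\|_{\mathbb K_0}^2$, and Assumption 1 holds because $\beta\ge1$.

*Eigenvalues.* By (8), within block $\xi$ we have $\|\Phi g\|^2\le\lambda\|g\|_{\mathbb K}^2$ on a subspace of codimension
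$$
J_\xi(\lambda)=\#\{j:2\mu_j(1+\xi)^{-2r}>\lambda\}.
$$
Since $\sum_\xi J_\xi(\lambda)\le\sum_j(2\mu_j/\lambda)^{1/(2r)}$, we get $\rho_j\lesssim j^{-2r}$. For fixed $\theta\in\mathbb K_0$, (7) gives
$$
\tfrac12a_\xi\|\Phi(\theta\phi_\xi)\|^2\to\|\theta\|^2_{L^2(A)}\qquad(\xi\to\infty). \tag{11}
$$
The limit is positive for some $\theta$, so $\rho_j\gtrsim j^{-2r}$. Section 3 now gives $\mathfrak M_n\lesssim n^{-2r/(2r+1)}$.

*A factorable element exists.* Write a nonzero $1_A\theta$ as in (5), and put $\Sigma=\sum_iy_i\otimes y_i$. For $f=\theta\sum_{R\le\xi<2R}c_\xi\phi_\xi$, Cauchy–Schwarz and (8) give
$$
\langle\Phi f,W\rangle^2\le2R^{-2}|c|^2\Big(\sum_i\|z_i\|^2\Big)\langle W,\Sigma W\rangle .
$$
So the family $\sqrt\omega\,\theta\phi_\xi$, $R\le\xi<2R$, is $\tau$-masked for some $\omega\asymp\tau R^2$. Its mass is $\lesssim\tau R^{2r+1}$, and by (11) its energy is $\gtrsim\tau R$. Take $R$ to be a small multiple of $\tau^{-1/(2r+1)}$.

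*No factorable element exists.* Fix $\delta>0$, and put $R=\tau^{-1/(2r+1)}$ and $\lambda=\delta R^{-2r}$. By dominated convergence, there is a $D>1$ with
$$
2\mu_1D^{-2r}\le\delta,\qquad\sum_j\min\{1/D,(2\mu_j/\delta)^{1/(2r)}\}\le\delta .
$$
Take a masked family of mass at most one. Lemma 1 gives $\mathsf e_\xi\le J_\xi(\lambda)\tau+\lambda\mathsf m_\xi$. We have $J_\xi(\lambda)=0$ for $1+\xi>DR$, and the $J_\xi(\lambda)$ with $1+\xi\le R/D$ sum to at most $\delta R$. These two ranges therefore have total energy at most $2\delta R^{-2r}$.

For the remaining blocks, fix $\eta>0$ and put $J=\#\{j:\mu_j>\eta\}$. Each combination of the members of a block is $\tau|c|^2$-masked, so Lemma 4 applies to it with $\eta'=\eta/(J+1)$ once $\tau$ is small. Now use Lemma 1 with $\mathcal Q=\|\cdot\|^2_{L^2(A)}$ and $\mathcal P=\eta\|\cdot\|^2_{\mathbb K_0}$, followed by (8). This gives
$$
\mathsf e_\xi\le2\eta\{(1+\xi)^{-2r}\mathsf m_\xi+\tau\}.
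$$
The remaining blocks thus contribute at most $2\eta(D^{2r}+D)R^{-2r}$, which is below $\delta R^{-2r}$ for small $\eta$. Since $\delta$ was arbitrary, $\Delta(\tau)=o(R^{-2r})$. ∎

*Corollary 1(a).* If $\Lambda$ has an interior point, then $A$ contains an open rectangle. A product of two bump functions supported there is factorable.

Conversely, suppose $1_A\theta=\langle y(t),z(s)\rangle_{\ell^2}$ is nonzero. The set $\{(y,z):\langle y,z\rangle\ne0\}$ is a countable union of products of open balls in $\ell^2$. Hence $A$ contains, up to a null set, a product $F\times F'$ of sets of positive measure. The function $u\mapsto|F\cap(F'+u)|$ is continuous, has positive integral, and vanishes a.e. outside the closed set $\Lambda$. So $\Lambda$ has an interior point.

*Corollary 1(b).* The operator with kernel $1_A$ compresses to integration on $[1/2,1]$, whose singular values $1/(2\nu_l)$ are not summable. Thus $1_A$ is not factorable, and the rate is not minimax.

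Extend the kernel by zero for $x\notin[0,1]$. The only assumption of RST left to check is $EV^4\lesssim(EV^2)^2$ for $V=\int_0^tf(X(s))ds$, uniformly in $t\ge1/2$ and $f=\sum_\xi f_\xi\phi_\xi\in\mathbb K$. Put $u=\sum_{\xi\ge1}f_\xi\phi_\xi/a_\xi$, so that $u''/2=f_0-f$ and $u'(0)=u'(1)=0$. The covariances of the $Z_\xi$ give $EV^2\gtrsim f_0^2+\|u'\|^2$. By Itô's formula,
$$
V=tf_0+u(X(0))-u(X(t))+\int_0^tu'(X(s))\,dB(s),
$$
where $B$ is the driving Brownian motion. We have $|u(X(0))-u(X(t))|\le\|u'\|$. The transition density at time $s\le1$ is $O(s^{-1/2})$, so $E\{\int_0^1u'(X(s))^2ds\}^2\lesssim\|u'\|^4$. The Burkholder–Davis–Gundy inequality now gives $EV^4\lesssim f_0^4+\|u'\|^4$. ∎

### A.7 Auxiliary Lemmas

**Lemma 1.** *Let $\mathcal P,\mathcal Q$ be nonnegative quadratic forms, with $\mathcal Q\le\mathcal P$ on a subspace of codimension at most $J$. Suppose a finite family satisfies $\mathcal Q(f_c)\le\mathcal P(f_c)+\tau|c|^2$ for all $c$. Then $\sum_j\mathcal Q(f_j)\le\sum_j\mathcal P(f_j)+J\tau$.*

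**Lemma 2.** *For each domain there are $\delta>0$ and $\xi_0$ such that $\|\Phi(\phi_p\phi_q\phi_\xi)\|^2\ge\delta\xi^{-2}$ whenever $\xi\ge\xi_0$, $q\le\delta\xi^2$ and $p\ge0$.*

**Lemma 3.** *For large $a$, $\|H_a\|\lesssim(\log a)/a$. If $b\le a^{3/4}$ and $\theta$ is in the span of $\phi_0,\dots,\phi_{b-1}$, then $\langle\theta,H_a\theta\rangle\gtrsim\|\theta\|^2(\log a)/a$. The constants are absolute.*

**Lemma 4.** *In Theorem 4, suppose that no nonzero $1_A\theta$ with $\theta\in\mathbb K_0$ is factorable. For any $\eta,\eta'>0$ there is a $\xi_0$ with the following property. If $\xi\ge\xi_0$, $\tau>0$, and the single function $\theta\phi_\xi$ is $\tau$-masked, then*
$$
\|\theta\|^2_{L^2(A)}\le\eta\|\theta\|^2_{\mathbb K_0}+\eta'\xi^2\tau .
$$

**Proof of Lemma 1.** Both sums are unchanged when the family is mixed by an orthogonal matrix. Choose the matrix so that all but at most $J$ members lie in the given subspace. Apply $\mathcal Q\le\mathcal P$ to those members and $\mathcal Q\le\mathcal P+\tau$ to the others. ∎

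**Proof of Lemma 2.** The measure of $\{|\phi_q|\le\eta\}$ tends to zero with $\eta$, uniformly in $q$. Hence $\int_A\phi_p(t)^2\phi_q(s)^2\ge c_A>0$ for all $p,q$. For $f=1_{A_t}\phi_q$,
$$
\|f(\cdot+u)-f\|^2\le4|A_t\triangle(A_t-u)|+4\pi^2q^2u^2 .
$$
Insert this in (7), multiply by $\phi_p(t)^2$ and integrate over $t$. By continuity of translation in $L^1$,
$$
\tfrac12a_\xi\|\Phi(\phi_p\phi_q\phi_\xi)\|^2\ge c_A-o(1)-8\pi^2q^2/a_\xi^2
$$
as $\xi\to\infty$, uniformly in $p$ and $q$. The claim follows for small $\delta$. ∎

**Proof of Lemma 3.** The Fourier series $\sum_l\nu_l^{-1}\cos(\nu_lu)=\pi^{-1}\log|\cot(\pi u/4)|$ gives
$$
|T|(s,s')=\frac1\pi\log\frac{\tan\{\pi(2-s-s')/4\}}{\tan(\pi|s-s'|/4)} .
$$
We have $|s-s'|\le2-s-s'\le2-|s-s'|$, and $(\tan y)/y$ increases on $(0,\pi/2)$. Therefore
$$
0\le\frac1\pi\log\frac{2-s-s'}{|s-s'|}\le|T|(s,s')\le\log\frac2{|s-s'|}.
$$
Put $h(s)=\int H_a(s,s')ds'$. The upper bound gives $h\lesssim(\log a)/a$, and Schur's test proves the first claim. For $s\le1-a^{-7/8}$, integrating the lower bound over $|s-s'|\le1/a$ gives $h(s)\ge(\log a)/(8\pi ea)$.

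Now let $\|\theta\|=1$, so that $\|\theta\|_\infty^2\le2b$ and $\|\theta'\|\le\pi b$. By symmetry of the kernel,
$$
\langle\theta,H_a\theta\rangle=\int h\theta^2-\frac12\iint H_a(s,s')\{\theta(s)-\theta(s')\}^2\,ds\,ds' .
$$
The integral of $\theta^2$ over $s>1-a^{-7/8}$ is at most $2a^{-1/8}$, so the first term is $\gtrsim(\log a)/a$. The subtracted term is at most
$$
\|\theta'\|^2\int_0^1u^2\log(2/u)e^{-au}du\lesssim\frac{b^2\log a}{a^3}\le\frac{\log a}{a^{3/2}},
$$
which is negligible. ∎

**Proof of Lemma 4.** Suppose the claim fails. After rescaling, there are $\xi_m\to\infty$ and functions $\theta_m\phi_{\xi_m}$, each $\tau_m$-masked by some $\Sigma_m$, with
$$
\|\theta_m\|_{L^2(A)}=1,\qquad\|\theta_m\|^2_{\mathbb K_0}\le1/\eta,\qquad\xi_m^2\tau_m\le1/\eta' .
$$
Along a subsequence, $\Sigma_m\to\Sigma\in\mathcal S$ in the weak operator topology and $\theta_m\to\theta$ weakly in $\mathbb K_0$. The map $\mathbb K_0\to L^2(A)$ is compact, so $\theta_m\to\theta$ in $L^2(A)$ and $\|\theta\|_{L^2(A)}=1$.

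Fix $w\in L^2([0,1]^2)$ and write $a=a_{\xi_m}$. Apply (2) with $W(t)=\int w(t,s)Z_{\xi_m}(s)ds$. Letting $K_a$ act in $s$ and $\Sigma_m$ in $t$, we obtain
$$
\big\langle1_A\theta_m,\tfrac a2K_aw\big\rangle^2\le\tfrac{a^2}4\tau_m\langle w,\Sigma_mK_aw\rangle\le\tfrac a2\tau_m\langle w,\Sigma_mw\rangle .
$$
In the limit, $\langle1_A\theta,w\rangle^2\le\frac{\pi^2}{4\eta'}\langle w,\Sigma w\rangle$ for every $w$. By Douglas's lemma, $1_A\theta=\Sigma^{1/2}z$ for some $z\in L^2([0,1]^2)$. Expanding in the eigenfunctions of $\Sigma$ gives a representation (5), which is a contradiction. ∎
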